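# Solving Kronecker-Structured Least Squares Problems One Factor at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Least squares over the incidence algebra of a poset is one case of a wider problem, in which the coefficient matrix is a Kronecker product of $d$ factors and the unknown tensor is confined to a sparsity pattern. We determine exactly when this problem can be solved by computations on the individual factors, followed only by additions and multiplications. For any $d$, any block sizes, and positive definite Gram matrices with prescribed zeros, this is possible if and only if the pattern has an exchange property called ampleness. The solution is then an explicit integer combination of solutions on boxes. For dense factors and a pattern with $N$ cells, the combination has at most $2^dN$ terms. With two factors, every ample pattern also has an elimination order with Kronecker pivots, but with twelve factors this fails. For tensors indexed by order-preserving maps into a poset, with factors sparse in accordance with that poset, ampleness is equivalent to the multitree property.**

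## I. Introduction

Decentralized controller design over a partially ordered set (poset) $\mathcal P$ leads to problems of the form

$$\min_{X\in\mathcal I(\mathcal P)}\|A-CXB\|_F^2, \tag{1}$$

where all four matrices lie blockwise in the incidence algebra $\mathcal I(\mathcal P)$ [1], [2]. Without the sparsity constraint, (1) is solved by inverting $C^TC$ and $BB^T$ separately. With it, one must invert a principal submatrix of their Kronecker product, and the two factors generally become entangled.

Amice and Parrilo [1] showed that part of the product structure survives. Eliminating a variable causes cancellations that the graph of the system does not predict, and these continue throughout the elimination when $\mathcal P$ is one of the multitrees studied in [3]. They left open the computational meaning of this effect and its extension to broader structures.

A related phenomenon is known for any number of factors. When the pattern is a *lower set*, meaning that it is closed under decreasing a coordinate, the relevant projections commute and the sparse grid combination technique is exact [4], [5]. Fast methods for such patterns appear in [6], [7], [8].

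Multitrees and lower sets are sufficient conditions. This paper gives a necessary and sufficient one. Our main contributions are:

- A characterization, for any number of factors and any prescribed zeros in their Gram matrices, of the patterns that can be solved one factor at a time, together with a solution formula (Theorem 1).
- For dense factors, a bound on the length of this formula and the exact fill caused by eliminating such a pattern (Theorem 2).
- A proof that elimination with Kronecker pivots reaches all of these patterns for two factors, but not for twelve (Theorem 3).
- An extension of (1) to tensors indexed by order-preserving maps into $\mathcal P$. It can be solved one factor at a time exactly when $\mathcal P$ is a multitree, and we give a fast solver in that case (Theorem 4).

The combinatorial condition has earlier roots. When every factor has two adjacent indices, it defines the lopsided or ample sets of [9], [10]. Chepoi and Maat [11] extend ample sets to products of arbitrary finite sets, which corresponds to dense factors here. In the binary scalar case our matrix is a Varchenko matrix [12], and the factorization of its determinant for ample sets follows from [13]. To our knowledge, the equivalence with solvability and the inversion formula for general graphs and blocks are new.

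Section II collects definitions, Section III states the problem, and Section IV contains the results and proofs.

### A. Notation

We write $[d]=\{1,\dots,d\}$, $R+k=R\cup\{k\}$ and $R-k=R\setminus\{k\}$. If $G$ is a positive definite block matrix and $R$ is a set of block indices, then $G_R$ is the corresponding principal submatrix. The matrix $G_R^+$ is $G_R^{-1}$ padded with zeros to the size of $G$, with $G_\emptyset^+=0$.

## II. Mathematical Preliminaries

### A. Posets

All posets are finite. As in [1], the downstream and upstream sets of $i\in\mathcal P$ are ${\downarrow}i=\{k:i\sqsubseteq k\}$ and ${\uparrow}i=\{k:k\sqsubseteq i\}$, and $[j,i]={\downarrow}j\cap{\uparrow}i$. A block matrix $X$ lies in $\mathcal I(\mathcal P)$ if $X_{ij}=0$ unless $j\sqsubseteq i$. The poset is a *multitree* if no two incomparable elements have both a common upstream element and a common downstream element.

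### B. Patterns and Boxes

For each *axis* $\alpha\in[d]$, fix an undirected graph $\Gamma_\alpha$ on a finite set $I_\alpha$. A set $R\subseteq I_\alpha$ is *connected* if it is nonempty and induces a connected subgraph. Its boundary $\partial R$ consists of the vertices outside $R$ with a neighbor in $R$.

**Definition 1.** A *cell* is an element of $I_1\times\dots\times I_d$, and a *pattern* is a set of cells. A *box* is a product $R_1\times\dots\times R_d$ of connected sets, called its *sides*. Two distinct boxes are *opposite* if, on each axis, their sides are either equal, or disjoint and joined by an edge.

**Definition 2.** A pattern $\mathcal T$ is *ample* if, for any two opposite boxes $\prod R_\alpha$ and $\prod R'_\alpha$ contained in $\mathcal T$, there is an axis $\alpha$ with $R_\alpha\ne R'_\alpha$ such that

$$R_1\times\dots\times R_{\alpha-1}\times R'_\alpha\times R_{\alpha+1}\times\dots\times R_d\subseteq\mathcal T .$$

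We call this box an *exchange*.

**Example 1.** Let each graph be a single edge on $\{0,1\}$. The pattern $\{00,11\}$ is not ample. The pattern $\{000,100,110,111\}$ is ample, although no relabelling of the indices makes it a lower set.

**Remark 1.** For single-edge graphs, opposite boxes are parallel subcubes. Definition 2 then says that the positions of the subcubes of $\mathcal T$ with any given set of directions form an isometric subset of a hypercube. This is one of the equivalent definitions of an ample set in [10].

The *slice* of $\mathcal T$ at $i\in I_1$ is $\mathcal T_i=\{y:(i,y)\in\mathcal T\}$. For connected $R\subseteq I_1$, put $\mathcal T_R=\bigcap_{i\in R}\mathcal T_i$. If $\mathcal T$ is ample, then so is $\mathcal T_R$, by Definition 2 applied to two boxes with first side $R$. The intersection of an ample pattern with a product set is also ample.

### C. Linear Systems and Graphs

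Give each index in each $I_\alpha$ a positive block size. A symmetric block matrix $G_\alpha$ is *admissible* if it is positive definite and its $(i,k)$ block vanishes whenever $i\neq k$ are nonadjacent in $\Gamma_\alpha$. The factors are *dense* if all the graphs are complete.

Let $K=G_1\otimes\dots\otimes G_d$, with blocks indexed by cells, and let $V_{\mathcal T}$ be the space of tensors supported on $\mathcal T$. Then

$$\Pi_{\mathcal T}=K_{\mathcal T}^+K$$

is the orthogonal projector onto $V_{\mathcal T}$ for the inner product defined by $K$.

*Eliminating* a set $\mathcal S$ of cells leaves the Schur complement with blocks $K_{ab}-K_{a\mathcal S}K_{\mathcal S}^{-1}K_{\mathcal Sb}$. If $a$ is eliminated next, the $(a,a)$ block is its *pivot*.

**Definition 3.** A nonzero polynomial in the free entries of $G_1,\dots,G_d$ *splits* if it has the form $p_1(G_1)\cdots p_d(G_d)$ for polynomials $p_\alpha$. We write $D_{\mathcal T}$ for the polynomial $\det K_{\mathcal T}$ when all blocks are scalar.

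By unique factorization, every divisor of a split polynomial splits. Since $D_{\mathcal T}(I,\dots,I)=1$, the polynomial $D_{\mathcal T}$ splits exactly when

$$D_{\mathcal T}(G_1,\dots,G_d)=\prod_{\alpha=1}^d D_{\mathcal T}(I,\dots,G_\alpha,\dots,I). \tag{2}$$

In particular, it splits whenever it agrees on admissible matrices with a product of arbitrary functions of the single factors.

## III. Problem Formulation

**Problem 1.** Given a pattern $\mathcal T$, a tensor $A$, and matrices $C_\alpha$ for which $G_\alpha=C_\alpha^TC_\alpha$ is admissible, solve

$$\min_{X\in V_{\mathcal T}}\|A-(C_1\otimes\dots\otimes C_d)X\|^2. \tag{P1}$$

The unique solution is $X=K_{\mathcal T}^+Y$, where $Y=(\bigotimes C_\alpha^T)A$. Every $Y$ arises in this way, from $A=(\bigotimes C_\alpha G_\alpha^{-1})Y$. It therefore suffices to study $K_{\mathcal T}^{-1}$.

**Definition 4.** Fix the block sizes. The pattern $\mathcal T$ is *factorwise solvable* if there are nonempty open sets $\mathcal O_\alpha$ of admissible matrices and finitely many functions $f_{\alpha\nu}:\mathcal O_\alpha\to\mathbb R$ such that, on $\prod\mathcal O_\alpha$, each entry of $K_{\mathcal T}^{-1}$ is a fixed polynomial in the values $f_{\alpha\nu}(G_\alpha)$.

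No regularity is required of these functions. They may record inverses, factorizations or eigenvectors of any submatrices of one factor. What the definition excludes is an operation such as division by a quantity that mixes several factors.

**Remark 2.** Problem (1) is the case $d=2$, $C_1=B^T$, $C_2=C$ and $\mathcal T=\{(j,i):j\sqsubseteq i\}$. Here $\Gamma_1$ joins elements with a common upstream element, and $\Gamma_2$ joins elements with a common downstream element. Blocks of $A$ outside $\mathcal I(\mathcal P)$ do not affect the minimizer.

Suppose that each block row of $C$ has at least as many rows as free columns. Block row $s$ then contributes to $C^TC$ an arbitrary positive semidefinite matrix supported on ${\uparrow}s$. The sums of these contributions form a convex cone that spans the matrices with graph $\Gamma_2$, so they include an open set of admissible matrices. The same holds for $BB^T$ under the transposed assumption. For such dimensions, the impossibility statements below apply to (1) itself.

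## IV. Main Results

Section IV-A gives the characterization. Sections IV-B and IV-C relate it to formula length and elimination, and Section IV-D returns to posets.

### A. The Factorwise Solvable Patterns

For a box $\mathcal F=\prod R_\alpha$, define the integer

$$c_{\mathcal T}(\mathcal F)=\sum_{S_1\subseteq\partial R_1,\ \dots,\ S_d\subseteq\partial R_d}(-1)^{\sum_\alpha|S_\alpha|}\ \mathbf 1\Big[\prod_\alpha(R_\alpha\cup S_\alpha)\subseteq\mathcal T\Big]. \tag{3}$$

It vanishes unless $\mathcal F\subseteq\mathcal T$.

**Theorem 1.** *For any graphs $\Gamma_1,\dots,\Gamma_d$ and any pattern $\mathcal T$, the following are equivalent.*

*(a) $\mathcal T$ is ample.*

*(b) For all block sizes and all admissible factors,*

$$K_{\mathcal T}^+=\sum_{\text{boxes }\mathcal F=\prod R_\alpha}c_{\mathcal T}(\mathcal F)\ (G_1)_{R_1}^+\otimes\dots\otimes(G_d)_{R_d}^+ . \tag{4}$$

*(c) $\mathcal T$ is factorwise solvable for some choice of block sizes.*

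*(d) $D_{\mathcal T}$ splits.*

The Kronecker product in (4) is $K_{\mathcal F}^+$, the solution operator of (P1) on the box $\mathcal F$. Thus, whenever any factorwise method exists, this one formula works. For the ample pattern of Example 1, it adds the solutions on the three edges and subtracts those on the cells $100$ and $110$.

Condition (d) also gives a randomized polynomial-time test for ampleness when the cells are listed explicitly. Both sides of (2) have degree $d|\mathcal T|$, so it is enough to compare them at random integer points [14].

The proof uses two lemmas.

**Lemma 1.** *Let $\mathcal T$ be ample. Let $R,R'\subseteq I_1$ be disjoint connected sets joined by an edge, and put $\mathcal U=\mathcal T_R$ and $\mathcal U'=\mathcal T_{R'}$. Then every box in $\mathcal U\cup\mathcal U'$ lies in $\mathcal U$ or in $\mathcal U'$, and $\mathcal U\cup\mathcal U'$ is ample.*

*Proof:* Suppose that $\mathcal F$ is a minimal box in the union that lies in neither set. It has a side with at least two elements. Partition that side into two connected sets, obtaining opposite boxes $\mathcal F_1,\mathcal F_2$ whose union is $\mathcal F$.

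By minimality, each of them lies in $\mathcal U$ or $\mathcal U'$, and they cannot lie in the same one. We may thus assume that $\mathcal F_1$ lies only in $\mathcal U$ and $\mathcal F_2$ only in $\mathcal U'$. The boxes $R\times\mathcal F_1$ and $R'\times\mathcal F_2$ are opposite and lie in $\mathcal T$. The candidate exchanges are $R'\times\mathcal F_1$ and $R\times\mathcal F_2$, and neither lies in $\mathcal T$. This contradiction proves the first claim.

Now let $\mathcal F,\mathcal F'$ be opposite boxes in the union. If both lie in $\mathcal U$, or both in $\mathcal U'$, the ampleness of that set supplies an exchange. Otherwise we may assume that $\mathcal F$ lies only in $\mathcal U$ and $\mathcal F'$ only in $\mathcal U'$. The exchange for $R\times\mathcal F$ and $R'\times\mathcal F'$ cannot use the first axis. It therefore gives an exchange for $\mathcal F$ and $\mathcal F'$ inside $\mathcal U$. $\square$

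To *restrict* a pattern, intersect it with a product $\prod J_\alpha$ and pass to the induced graphs. To *contract* a connected set $R\subseteq I_1$, merge it into a single vertex of $\Gamma_1$ and give that vertex the slice $\mathcal T_R$. Contraction on the other axes is defined in the same way.

**Lemma 2.** *Restriction and contraction preserve the property that $D_{\mathcal T}$ splits.*

*Proof:* For restriction, set to zero the variables of all edges leaving the sets $J_\alpha$. Then $K_{\mathcal T}$ becomes block diagonal, and the matrix of the restricted pattern is one of its blocks. The determinant of that block divides a split polynomial.

For contraction, let $\bar{\mathcal T}$ be the new pattern. Let $E$ be the zero-one matrix that copies the merged coordinate to every index in $R$ and keeps the other coordinates. Let $L$ be the Laplacian of the subgraph induced by $R$, padded with zeros, and put $K'=G_2\otimes\dots\otimes G_d$.

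Replacing $G_1$ by $G_1+tL$ adds $t(L\otimes K')_{\mathcal T}$ to $K_{\mathcal T}$. When $K'$ is positive definite, $(L\otimes K')_{\mathcal T}$ is positive semidefinite with kernel $(E\otimes I)V_{\bar{\mathcal T}}$. This kernel does not depend on $K'$. Computing in a fixed basis of $V_{\mathcal T}$ that extends a basis of the kernel, we find that the leading coefficient of the determinant in $t$ is

$$q(G_2,\dots,G_d)\,D_{\bar{\mathcal T}}(E^TG_1E,G_2,\dots,G_d)$$

for a nonzero polynomial $q$. This coefficient splits because $D_{\mathcal T}$ does, and so does its second factor. The linear map $G_1\mapsto E^TG_1E$ is onto the symmetric matrices with the contracted graph. Composing with a linear right inverse shows that $D_{\bar{\mathcal T}}$ splits. $\square$

*Proof of Theorem 1:* **(a) implies (b).** We use induction on $d$, the case $d=0$ being trivial. Take $\mathcal U,\mathcal U'$ as in Lemma 1. Every box $\mathcal F$ on the last $d-1$ axes satisfies

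$$\mathbf 1[\mathcal F\subseteq\mathcal U\cup\mathcal U']+\mathbf 1[\mathcal F\subseteq\mathcal U\cap\mathcal U']=\mathbf 1[\mathcal F\subseteq\mathcal U]+\mathbf 1[\mathcal F\subseteq\mathcal U'].$$

All four patterns are ample, since $\mathcal U\cap\mathcal U'=\mathcal T_{R\cup R'}$. The coefficients (3) are linear in these indicators, so the induction hypothesis gives

$$\Pi_{\mathcal U\cup\mathcal U'}+\Pi_{\mathcal U\cap\mathcal U'}=\Pi_{\mathcal U}+\Pi_{\mathcal U'}.$$

Multiplying by $\Pi_{\mathcal U}$ yields $\Pi_{\mathcal U}\Pi_{\mathcal U'}=\Pi_{\mathcal U\cap\mathcal U'}$. Writing $P_R=\Pi_{\mathcal T_R}$ and $P_k=P_{\{k\}}$, we obtain

$$P_RP_k=P_{R+k}\qquad(R\text{ connected},\ k\in R\cup\partial R). \tag{5}$$

For $k\in R$, this follows simply from $\mathcal T_R\subseteq\mathcal T_k$.

For connected $R$, define

$$Q_R=\sum_{S\subseteq\partial R}(-1)^{|S|}P_{R\cup S}.$$

We claim that

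$$Q_RP_k=0\quad(k\in\partial R),\qquad\qquad \sum_{R\ni k}Q_R=P_k\quad(k\in I_1). \tag{6}$$

For the first identity, (5) makes the terms indexed by $S\not\ni k$ and by $S+k$ cancel. For the second, consider

$$\sum_{\text{connected }R\ni k}\ \prod_{i\in R}t_i\prod_{i\in\partial R}(1-t_i)=t_k .$$

At a zero-one point, the left side counts the components of $\{i:t_i=1\}$ that contain $k$, so equality holds there. Both sides are multilinear, so they are equal as polynomials. Replacing each monomial $\prod_{i\in J}t_i$ by $P_J$ proves the claim.

Now set

$$M=\sum_{\text{connected }R}\big((G_1)_R^+G_1\big)\otimes Q_R .$$

This operator is self-adjoint for the inner product $K$. Its range lies in $V_{\mathcal T}$, because $R\times\mathcal T_R\subseteq\mathcal T$.

Apply $M$ to $v\otimes w$, where $v$ is supported on the index $k$ and $w$ on $\mathcal T_k$. A term with $k\in R$ contributes $v\otimes Q_Rw$. A term with $k\in\partial R$ vanishes by (6). Every other term vanishes because $G_1v$ is zero on $R$. The total is $v\otimes P_kw=v\otimes w$.

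Such tensors span $V_{\mathcal T}$, so $M=\Pi_{\mathcal T}$. Expanding each $P_{R\cup S}$ by the induction hypothesis and multiplying by $K^{-1}$ gives (4).

**(b) implies (c).** Formula (4) has the form required by Definition 4.

**(c) implies (d).** Let $f(G_1,G')$ be an entry of $K_{\mathcal T}^{-1}$, where $G'=(G_2,\dots,G_d)$. It is a rational function, and on $\prod\mathcal O_\alpha$ it is a finite sum of products of single-factor functions. The functions $f(\cdot,G')$ therefore span a finite-dimensional space of rational functions. Let $q(G_1)$ be a common denominator for this space.

Then $qf(\cdot,G')$ is a polynomial whose degree is bounded independently of $G'$. Interpolation at fixed points of $\mathcal O_1$ shows that its coefficients are rational in $G'$. Thus the reduced denominator of $f$ has no irreducible factor involving both $G_1$ and $G'$. The same argument applies on every axis, so that denominator splits.

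It follows that $\det K_{\mathcal T}^{-1}$ has a split denominator, and hence $\det K_{\mathcal T}$ splits. Finally, specialize each factor to the direct sum of a matrix on the first coordinates of its blocks and an identity matrix on the rest. The scalar version of $K_{\mathcal T}$ becomes a direct summand, so $D_{\mathcal T}$ divides a split polynomial.

**(d) implies (a).** Suppose that $\prod R_\alpha$ and $\prod R'_\alpha$ are opposite boxes in $\mathcal T$ with no exchange. Choose them so that the set $\mathcal E$ of axes on which they differ is as small as possible. Then $|\mathcal E|\ge2$.

No other box obtained by mixing their sides lies in $\mathcal T$. Indeed, by minimality, $\prod R_\alpha$ and such a box would have an exchange, and it would also serve the original pair.

Restrict to $\prod(R_\alpha\cup R'_\alpha)$ and contract all the sides. Exactly two cells remain. With unit diagonals and off-diagonal entries $r_\alpha$, their determinant is

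$$1-\prod_{\alpha\in\mathcal E}r_\alpha^2 .$$

This violates (2), whose right side equals $1$. By Lemma 2, $D_{\mathcal T}$ does not split. $\square$

### B. Formula Length and Fill for Dense Factors

A pattern can contain exponentially many boxes even when $d$ is fixed. For dense factors, few of them occur in (4).

**Theorem 2.** *Let the factors be dense and let $\mathcal T$ be ample.*

*(i) The coefficients satisfy $\sum_{\mathcal F}|c_{\mathcal T}(\mathcal F)|\le2^d|\mathcal T|$.*

*(ii) Let $a,b\notin\mathcal T$ be distinct cells. After $\mathcal T$ is eliminated, the $(a,b)$ block vanishes for all admissible factors if and only if $\mathcal T$ meets the box $\prod_\alpha\{a_\alpha,b_\alpha\}$.*

When $d=2$ and $\mathcal T$ is a single cell, part (ii) gives the cancellation in [1, Theorem 2].

The proof of (i) uses the complex of boxes of Nagel and Reiner [15] and two standard results [16, Proposition 4.5 and Theorem 5.56].

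- *Cellular resolutions.* Label the vertices of a polytopal complex by monomials, and each face by the least common multiple of its vertex labels. Suppose that, for every monomial, the faces whose labels divide it form an empty or acyclic complex. Then the complex supports a free resolution of the ideal generated by the labels.
- *Eagon–Reiner theorem.* A squarefree monomial ideal has a linear resolution if and only if the quotient by its Alexander dual is Cohen–Macaulay.

*Proof:* We first show that complements of ample patterns are ample. Jacobi's identity gives

$$D_{\mathcal T^c}(G_1^{-1},\dots,G_d^{-1})=D_{\mathcal T}(G_1,\dots,G_d)/\det K .$$

Inversion permutes the dense admissible matrices, so $D_{\mathcal T^c}$ splits and Theorem 1 applies.

(i) Assume $\mathcal T\ne\emptyset$. View the boxes in $\mathcal T$ as faces of the product of the simplices on $I_1,\dots,I_d$. They form a polytopal complex $\Sigma_{\mathcal T}$. We show by induction on $d$ that it is acyclic. For $d=0$ it is a point.

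By Lemma 2 and Theorem 1, merging two slices into their intersection preserves ampleness. Taking complements, so does merging them into their union. Merge the slices into their union one at a time, applying Lemma 1 at each step. We find that $\mathcal U=\bigcup_i\mathcal T_i$ is ample and that every box in $\mathcal U$ lies in some $\mathcal T_i$.

The fiber of the projection $\Sigma_{\mathcal T}\to\Sigma_{\mathcal U}$ over a relative interior point of a face $\mathcal F$ is the nonempty simplex on $\{i:\mathcal F\subseteq\mathcal T_i\}$. By the Vietoris–Begle theorem, a continuous surjection of compact polyhedra with contractible fibers preserves homology. This completes the induction.

Introduce a variable $t_{\alpha i}$ for each index of each axis, and label a cell $x$ by $\prod_\alpha t_{\alpha x_\alpha}$. The faces whose labels divide a given monomial form $\Sigma_{\mathcal T\cap\mathcal J}$ for a product set $\mathcal J$, and this complex is empty or acyclic. A face of dimension $r$ has a label of degree $d+r$. Hence the ideal generated by the labels has a linear resolution, and

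$$\mathcal A=\mathbb R[t]\Big/\bigcap_{x\in\mathcal T}(t_{1x_1},\dots,t_{dx_d})$$

is Cohen–Macaulay, of codimension $d$ and degree $|\mathcal T|$.

Reduction by a maximal regular sequence of linear forms preserves the total Betti numbers. It leaves an algebra of vector space dimension $|\mathcal T|$ over a polynomial ring in $d$ variables. Its Koszul complex has total dimension $2^d|\mathcal T|$, which therefore bounds the sum of the Betti numbers of $\mathcal A$.

The same number bounds the sum of the absolute coefficients of the numerator $h$ of the multigraded Hilbert series of $\mathcal A$. Counting nonzero monomials by their supports gives

$$h=\sum_{\mathcal J\cap\mathcal T\ne\emptyset}\ \prod_\alpha\Big(\prod_{i\in J_\alpha}(1-t_{\alpha i})\prod_{i\notin J_\alpha}t_{\alpha i}\Big),\qquad \mathcal J=\prod_\alpha J_\alpha .$$

By acyclicity, $\mathbf 1[\mathcal J\cap\mathcal T\neq\emptyset]=\sum_{\mathcal F\subseteq\mathcal T\cap\mathcal J}(-1)^{\dim\mathcal F}$. Substituting and summing over $\mathcal J$, we obtain

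$$h=\sum_{\mathcal F=\prod R_\alpha\subseteq\mathcal T}(-1)^{\dim\mathcal F}\prod_\alpha\prod_{i\in R_\alpha}(1-t_{\alpha i}).$$

By (3), the coefficient in $h$ of the label of a box $\mathcal F$ is $(-1)^dc_{\mathcal T}(\mathcal F)$. This proves (i).

(ii) The Schur complement is the inverse of $(K^{-1})_{\mathcal T^c}$. Apply (4) to $\mathcal T^c$ and the factors $G_\alpha^{-1}$. The $(a,b)$ block vanishes unless some box in $\mathcal T^c$ contains both $a$ and $b$.

Conversely, suppose that $\prod\{a_\alpha,b_\alpha\}$ misses $\mathcal T$. Choose factors whose nonzero off-diagonal blocks are exactly those joining $a_\alpha$ to $b_\alpha$. The box is then uncoupled from $\mathcal T$, so the block remains $K_{ab}\ne0$. $\square$

### C. The Reach of Sequential Elimination

The strategy in [1] removes one block variable at a time. Call an ordering of $\mathcal T$ a *Kronecker order* if, for all block sizes, each pivot has the form $F_1(G_1)\otimes\dots\otimes F_d(G_d)$ for fixed functions $F_\alpha$.

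**Theorem 3.** *A pattern with a Kronecker order is ample. The converse holds for $d=2$ and arbitrary graphs. It fails for $d=12$, even when every graph is a single edge.*

Thus formula (4) solves problems that no ordering of Kronecker pivots can solve.

For the last claim we use an example of Tracy Hall, as presented in [17]: there is an ample set of $299$ points in $\{0,1\}^{12}$ in which every point belongs to at least two maximal subcubes.

*Proof:* The determinant of an initial segment of an ordering is the product of its pivots. In a Kronecker order, every initial segment therefore has a split determinant and is ample.

For the converse, suppose that $\mathcal T$ is ample and that a cell $a$ lies in exactly one maximal box $\mathcal M$ of $\mathcal T$. A box containing $a$ lies in $\mathcal T$ exactly when it lies in $\mathcal M$. Applying (4) to both patterns gives

$$(K_{\mathcal T}^{-1})_{aa}=(K_{\mathcal M}^{-1})_{aa}.$$

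This block is a Kronecker product, and its inverse is the pivot of $a$ when $a$ is eliminated last. For scalar blocks, $D_{\mathcal T-a}=D_{\mathcal T}\,(K_{\mathcal T}^{-1})_{aa}$, so $\mathcal T-a$ is ample. By induction, it suffices to find such a cell in every nonempty ample pattern with $d=2$.

Let $R\times S$ and $R'\times S'$ be maximal boxes with $R\cup R'$ and $S\cup S'$ connected. If $R'\not\subseteq R$ and $S'\not\subseteq S$, choose $k\in R'\cap\partial R$ and $l\in S'\cap\partial S$. An exchange for $R\times S$ and $\{(k,l)\}$ would let us enlarge $R\times S$, which is impossible. So $R'\subseteq R$ or $S'\subseteq S$. In the first case $R'\times(S\cup S')\subseteq\mathcal T$, and maximality gives $S\subseteq S'$. Likewise, the second case gives $R\subseteq R'$.

Fix a maximal box $R\times S$. Every other maximal box meeting it has either $S'\subsetneq S$ and $R'\supseteq R$, or $R'\subsetneq R$ and $S'\supseteq S$.

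Among boxes of the first kind, two sides $S'$ with connected union are nested, by the preceding argument. The inclusion-maximal such sides are therefore disjoint, mutually nonadjacent, proper subsets of the connected set $S$. They must miss some $j\in S$. Similarly, the sides $R'$ of the second kind miss some $i\in R$. The cell $(i,j)$ lies in no other maximal box.

Finally, let $\mathcal T$ be Hall's example and let $a\in\mathcal T$. The subcube spanned by $a$ and its neighbors in $\mathcal T$ is not contained in $\mathcal T$, since it would otherwise be the only maximal subcube containing $a$. Choose a missing point $b$ in it nearest to $a$. Then $a$ and $b$ differ on at least two axes $\alpha,\beta$, and they are the only points of the subcube $\mathcal F$ they span that are absent from $\mathcal T-a$.

The faces of $\mathcal F$ given by $(x_\alpha,x_\beta)=(a_\alpha,b_\beta)$ and by $(x_\alpha,x_\beta)=(b_\alpha,a_\beta)$ are opposite boxes in $\mathcal T-a$. One candidate exchange contains $a$ and the other contains $b$. So $\mathcal T-a$ is not ample, and no cell can come last in a Kronecker order. $\square$

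### D. Tensors over Multitree Posets

Let $\mathcal P$ be a poset with $n$ elements. Let $\mathcal Q=([d],\preceq)$ be a connected poset with $d\ge2$, numbered along a linear extension. Consider the pattern of order-preserving maps

$$\mathcal T=\{x\in\mathcal P^d:\ \alpha\preceq\beta\Rightarrow x_\alpha\sqsubseteq x_\beta\}. \tag{7}$$

Join two elements of $\mathcal P$ in $\Gamma_\alpha$ when both of the following hold:

- They have a common downstream element, or $\alpha$ is minimal in $\mathcal Q$.
- They have a common upstream element, or $\alpha$ is maximal in $\mathcal Q$.

For $d=2$, this is the setting of Remark 2.

**Theorem 4.** *With these graphs, the pattern (7) is ample if and only if $\mathcal P$ is a multitree. In that case*

$$K_{\mathcal T}^{-1}=Z\Lambda^{-1}Z^T,\qquad Z=Z_d\cdots Z_1, \tag{8}$$

*where $Z_\alpha$ changes only coordinate $\alpha$, and $\Lambda$ is block diagonal with Kronecker blocks. For scalar blocks, the normal equations can be solved in $O(dn|\mathcal T|)$ operations, after solving at most $dn^2$ systems of order less than $n$ that do not involve the right-hand side.*

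For example, when $\mathcal P$ and $\mathcal Q$ are chains, the factors are dense and $\mathcal T=\{x_1\le\dots\le x_d\}$. For $d\ge3$ and $n\ge2$, its slices on the second axis are not nested, so no relabelling makes it a lower set. The cost per unknown is nevertheless of the same order as on a full tensor grid.

*Proof:* Suppose that $t\sqsubseteq p,q\sqsubseteq s$ with $p$ and $q$ incomparable. Choose a cover relation $\alpha\prec\beta$ in $\mathcal Q$. Assign $s$ to the axes $\gamma\succ\alpha$ other than $\beta$, and assign $t$ to the axes $\gamma\not\succeq\alpha$. Setting $(x_\alpha,x_\beta)$ equal to $(p,p)$ or $(q,q)$ gives two opposite single-cell boxes in $\mathcal T$. Neither $(p,q)$ nor $(q,p)$ preserves order, so $\mathcal T$ is not ample.

Now let $\mathcal P$ be a multitree. For $x\in\mathcal T$, define

$$N_\alpha(x)=\begin{cases}\{y:y\sqsubset x_\alpha\},&\alpha\text{ minimal},\\ \{y:y\sqsupset x_\alpha,\ y\sqsubseteq x_\beta\text{ for all }\beta\succ\alpha\},&\text{otherwise.}\end{cases}$$

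Let $W_\alpha(x)$ be block column $x_\alpha$ of $I-(G_\alpha)^+_{N_\alpha(x)}G_\alpha$. It has full column rank, is supported on $N_\alpha(x)+x_\alpha$, and is $G_\alpha$-orthogonal to every vector supported on $N_\alpha(x)$.

Replacing $x_\alpha$ by an element of $N_\alpha(x)$ keeps $x$ in $\mathcal T$. We can therefore define $Z_\alpha:V_{\mathcal T}\to V_{\mathcal T}$ by applying $W_\alpha(x)$ on axis $\alpha$ to the block at $x$. Since $W_\alpha(x)$ depends only on $x_\alpha,\dots,x_d$, block column $x$ of $Z_d\cdots Z_1$ is $\bigotimes_\alpha W_\alpha(x)$.

We show that the block columns of distinct cells $x,x'$ are $K$-orthogonal. It suffices to find one axis on which their factors are orthogonal. Let $\alpha$ be the largest-numbered axis on which the cells differ.

If $x_\alpha$ and $x'_\alpha$ are comparable, then either $N_\alpha(x)+x_\alpha\subseteq N_\alpha(x')$, or the same holds with $x$ and $x'$ interchanged. Axis $\alpha$ then gives orthogonality. If they are incomparable, the multitree property leaves three cases.

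1. *The axis $\alpha$ is minimal.* Some $\beta\succ\alpha$ exists, and $x_\beta=x'_\beta$ is downstream of both elements. They therefore have no common upstream element. The supports on axis $\alpha$ lie in ${\uparrow}x_\alpha$ and ${\uparrow}x'_\alpha$, which are disjoint and nonadjacent in $\Gamma_\alpha$.
2. *The axis $\alpha$ is not minimal, and the elements have no common downstream element.* The supports on axis $\alpha$ lie in ${\downarrow}x_\alpha$ and ${\downarrow}x'_\alpha$, which are disjoint and nonadjacent in $\Gamma_\alpha$.
3. *The axis $\alpha$ is not minimal, and the elements have no common upstream element.* Choose $\gamma\prec\alpha$. The supports on axis $\gamma$ lie in ${\uparrow}x_\alpha$ and ${\uparrow}x'_\alpha$, which are disjoint and nonadjacent in $\Gamma_\gamma$.

Hence $\Lambda=Z^TK_{\mathcal T}Z$ is block diagonal, with positive definite blocks $\bigotimes_\alpha W_\alpha(x)^TG_\alpha W_\alpha(x)$. This proves (8). That formula is factorwise, so $\mathcal T$ is ample by Theorem 1.

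For scalar blocks, each column of $Z_\alpha$ has at most $n$ nonzero entries, which gives the operation count. If $\alpha$ is minimal or maximal, $W_\alpha(x)$ depends only on $x_\alpha$. Otherwise $N_\alpha(x)+x_\alpha=\bigcap_{\beta\succ\alpha}[x_\alpha,x_\beta]$ is a chain of the form $[x_\alpha,u]$. Each axis thus needs at most $n^2$ distinct vectors $W_\alpha(x)$, and each is obtained from one system of order less than $n$. $\square$

## V. Conclusion

A sparsity-constrained least squares problem with Kronecker structure can be solved one factor at a time exactly when its pattern is ample. This single condition accounts for the multitrees of [1] and the lower sets of sparse grid methods. It also covers patterns of neither kind, including some with no Kronecker elimination order.

We have bounded the length of (4) only for dense factors, and the $O(dn|\mathcal T|)$ solver is proved only for the patterns (7). We do not know whether every ample pattern has a comparably fast solver, or whether Kronecker orders always exist for $3\le d\le11$. The results are finite dimensional and do not address the causality constraint of the $\mathcal H_2$ problem.

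## References

[1] A. Amice and P. A. Parrilo, "Solving least squares problems on partially ordered sets," in *IEEE Conference on Decision and Control*, 2022.

[2] P. Shah and P. A. Parrilo, "$\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[3] A. Nayyar and L. Lessard, "Structural results for partially nested LQG systems over graphs," in *American Control Conference*, 2015.

[4] M. Griebel, M. Schneider, and C. Zenger, "A combination technique for the solution of sparse grid problems," in *Iterative Methods in Linear Algebra*, 1992.

[5] M. Hegland, J. Garcke, and V. Challis, "The combination technique and some generalisations," *Linear Algebra and its Applications*, vol. 420, 2007.

[6] D. Holzmüller and D. Pflüger, "Fast sparse grid operations using the unidirectional principle: A generalized and unified framework," in *Sparse Grids and Applications, Munich 2018*. Springer, 2021.

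[7] O. A. Malik, Y. Xu, N. Cheng, S. Becker, A. Doostan, and A. Narayan, "Fast algorithms for least square problems with Kronecker lower subsets," arXiv:2209.05662, 2022.

[8] M. G. Højlund, A. S. Lykke-Møller, H. Moss, and O. Christiansen, "Don't get your Kroneckers in a twist: Gaussian processes on high-dimensional incomplete grids," arXiv:2605.08036, 2026.

[9] J. Lawrence, "Lopsided sets and orthant-intersection by convex sets," *Pacific Journal of Mathematics*, vol. 104, 1983.

[10] H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen, "Combinatorics of lopsided sets," *European Journal of Combinatorics*, vol. 27, 2006.

[11] V. Chepoi and M. Maat, "Ample sets in Cartesian products," preprint. Cited from memory; no result from it is used.

[12] A. Varchenko, "Bilinear form of real configuration of hyperplanes," *Advances in Mathematics*, vol. 97, 1993.

[13] W. Hochstättler, S. Keip, and K. Knauer, "The signed Varchenko determinant for complexes of oriented matroids," preprint, 2022.

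[14] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *Journal of the ACM*, vol. 27, 1980.

[15] U. Nagel and V. Reiner, "Betti numbers of monomial ideals and shifted skew shapes," *Electronic Journal of Combinatorics*, vol. 16, 2009.

[16] E. Miller and B. Sturmfels, *Combinatorial Commutative Algebra*. Springer, 2005.

[17] J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth, "Unlabeled sample compression schemes and corner peelings for ample and maximum classes," *Journal of Computer and System Sciences*, vol. 127, 2022.
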